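# Optimal Hermite reduction of polynomial matrices by elementary operations, over fields of infinite transcendence degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the elementary operations needed to reduce a nonsingular $n\times n$ matrix over $\mathbb K[x]$. One operation adds a polynomial multiple, of any degree, of one column to another, while swaps and constant scalings are free. Suppose that $\mathbb K$ has infinite transcendence degree, as $\mathbb R$ and $\mathbb C$ do. For matrices of degree at most $d$, the worst case is then exactly $\binom n2(d+1)$ operations for a triangular form and exactly $\binom n2(d+2)$ for the Hermite normal form. We also find the exact numbers for arbitrary column degrees. The upper bounds hold over every field. The lower bounds extend to every field with sufficiently many elements, including $\mathbb Q$, once any bound is placed on the degrees of the multipliers. They give a sharp form of van der Kallen's theorem that $\mathrm{SL}_n(\mathbb C[x])$ has unbounded word length.

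## 1. Introduction

Let $\mathbb K$ be a field and let $\mathbf A\in\mathbb K[x]^{n\times n}$ be nonsingular, with $n\ge2$. There is a unique unimodular matrix $\mathbf U$ for which $\mathbf H=\mathbf A\mathbf U$ is in Hermite normal form. This means that $\mathbf H$ is lower triangular and that each diagonal entry is monic and has larger degree than the other entries of its row. The classical way to reach $\mathbf H$ is by *elementary operations*, each adding $a$ times one column to another for some *multiplier* $a\in\mathbb K[x]$. Throughout, permutations and multiplications by nonzero constants are allowed and are not counted.

Labahn, Neiger and Zhou [11] compute $\mathbf H$ in $\widetilde O(n^\omega\lceil s\rceil)$ field operations, where $s$ is the average column degree and $\omega$ is the exponent of matrix multiplication. They avoid forming $\mathbf U$, whose degrees can add up to $\Theta(n^3d)$ when $\mathbf A$ has degree $d$. Their example is the bidiagonal matrix with $1$ on the diagonal and $-x^d$ below it. That matrix, however, is reduced by only $n-1$ elementary operations, so a very large $\mathbf U$ can be a very short product. In this paper we determine how long the shortest product can be, in terms of the degrees of $\mathbf A$.

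For $n=2$ this is a question about continued fractions, governed by the structure of $\mathrm{GL}_2(\mathbb K[x])$ described by Cohn [3]. In any dimension, the reduction algorithm of Mulders and Storjohann [12] handles a unimodular matrix of degree $d$ with $O(n^2d)$ operations.

For $n\ge3$, multipliers of high degree give shortcuts. If two entries of a row are coprime, then two operations turn a third entry into $1$, and $n-1$ more clear the row, whatever the degree. Carter and Keller [2] proved that the number of operations needed for a matrix in $\mathrm{SL}_n(\mathbb Z)$ is bounded in terms of $n\ge3$ alone. Nica [13] proved the same for $\mathrm{SL}_n(\mathbb K[x])$ with $\mathbb K$ finite, with the bound $(3n^2-n)/2+29$.

In the other direction, van der Kallen [8] used algebraic $K$-theory to show that no bound in terms of $n$ exists when $\mathbb K$ has infinite transcendence degree over its prime field. Erovenko [5] gave explicit matrices of growing length, and also treated multipliers of bounded degree over $\mathbb Z[x]$. A survey is given in [10, Section 2]. To our knowledge, the worst case as a function of dimension and degree has not been determined for $n\ge3$.

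For $\vec c=(c_1,\dots,c_n)\in\mathbb N^n$, we write $\operatorname{cdeg}(\mathbf A)\le\vec c$ if column $j$ has degree at most $c_j$ for all $j$, and we set
$$g=\sum_{i<j}\min(c_i,c_j).$$

**Theorem 1.1.**

1. *Over any field, a nonsingular $\mathbf A$ with $\operatorname{cdeg}(\mathbf A)\le\vec c$ can be made lower triangular with at most $g+\binom n2$ elementary column operations, and can be put in Hermite form with at most $g+2\binom n2$.*
2. *Suppose that $\mathbb K$ has infinite transcendence degree over its prime field. Then there is a unimodular matrix with column degrees at most $\vec c$ for which neither number can be lowered. This holds with multipliers of arbitrary degree, and even if row operations are also allowed.*

The characteristic is arbitrary. For uniform degree $d$, the first number is $\binom n2(d+1)$, the number of coefficients above the diagonal. Thus in the worst case one cannot eliminate more than one coefficient per operation on average. A matrix with algebraically independent coefficients is already a worst case for triangularization by column operations (Corollary 5.4).

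Nica's theorem shows that part 2 needs a hypothesis on the field. That hypothesis can be traded for a bound on the multipliers, however generous.

**Theorem 1.2.** *For all $n$, $\vec c$ and $e$ there is an integer $\kappa$ such that the conclusion of Theorem 1.1(2) holds over every field with more than $\kappa$ elements, provided that multipliers are restricted to degree at most $e$.*

The hard matrices in Theorem 1.1 are the *generic unimodular* matrices, defined in Section 2.2. Two further counts can be determined for them.

**Theorem 1.3.** *Let $\mathbf V$ be a generic unimodular matrix for $\vec c$.*

1. *For every $m\ge0$, reducing $\operatorname{Diag}(\mathbf I_m,\mathbf V)$ to the identity takes exactly $g+2\binom n2$ elementary operations.*
2. *If $\vec c=(d,\dots,d)$ and $\mathbb K$ is algebraically closed, then $\mathbf V$ is a product of $d+2$ triangular matrices of degree at most one. It is not a product of fewer triangular polynomial matrices of any degree.*

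A direct count of parameters cannot prove these lower bounds, since one multiplier may have arbitrarily many coefficients. We count only the values of the multipliers at $x=0$ and $x=1$. We attach to $\mathbf V$ an alternating tensor, generically of rank $2g$, and show that it is a sum of two tensors, one built from the values at each point. This accounts for the term $g$. The exact bound comes from proving that the two sets of values must also overlap in $n^2$ dimensions.

The idea of bounding word length through Steinberg symbols of independent transcendentals is van der Kallen's. Our tensor is modelled on the Mennicke symbol and the Kubota homomorphism [1]. It is written in coordinates which are familiar from the symplectic geometry of rational curves in flag varieties [6]. We prove all the properties we need directly, without $K$-theory.

Section 2 fixes definitions and Section 3 proves the upper bounds. The tensor is constructed in Section 4 and used in Section 5 to complete Theorem 1.1. Section 6 proves Theorems 1.2 and 1.3, and Section 7 lists some open questions.

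## 2. Preliminaries

After permuting columns we may assume that $c_1\le\dots\le c_n$. With $\sigma_k=c_1+\dots+c_k$ and $\sigma_0=0$, we then have $g=\sigma_1+\dots+\sigma_{n-1}$.

### 2.1. Length

An *elementary matrix* differs from the identity in at most one entry, which lies off the diagonal. A *monomial matrix* is a constant matrix with exactly one nonzero entry in each row and column. The *length* $\ell(\mathbf V)$ of a unimodular matrix is the least $N$ for which
$$\mathbf V=M\,\mathbf E_1\cdots\mathbf E_N\tag{1}$$
with $M$ monomial and all $\mathbf E_i$ elementary.

Conjugation by a monomial matrix preserves elementary matrices and the degrees of their multipliers. Hence $\ell$ is subadditive and $\ell(\mathbf V^{-1})=\ell(\mathbf V)$. A triangular matrix with unit diagonal is a product of $\binom n2$ elementary matrices whose multipliers are its entries. Every triangular unimodular matrix therefore has length at most $\binom n2$.

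Extending the field cannot increase the length. In Sections 4 and 5 we thus assume that $\mathbb K$ is algebraically closed. We write $\mathbb F$ for the algebraic closure of the prime field.

### 2.2. Generic matrices

A matrix with given bounds on its column degrees is *generic* if all the coefficients allowed by those bounds are algebraically independent over the prime field, or equivalently over $\mathbb F$.

**Lemma 2.1.** *Let $1\le k\le n$.*

1. *Let $\mathbf G$ be generic of size $(k-1)\times k$ with column degrees $c_1,\dots,c_k$. Then $\mathbf w\mapsto\det\left[\begin{smallmatrix}\mathbf G\\ \mathbf w\end{smallmatrix}\right]$ maps the rows with $\deg w_j\le c_j$ onto the polynomials of degree at most $\sigma_k$.*
2. *Let $\mathbf G$ be generic of size $k\times(k-1)$ with column degrees $c_1,\dots,c_{k-1}$, and let $b\ge c_k$. Then $\mathbf w\mapsto\det[\mathbf G\ \ \mathbf w]$ maps the columns of degree at most $b$ onto the polynomials of degree at most $\sigma_{k-1}+b$.*

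*Proof.* Surjectivity of a linear map is an open condition, so one example over the prime field suffices. For part 1, let row $i$ of $\mathbf G$ have $x^{c_i}$ in position $i$, have $-1$ in position $i+1$, and be zero elsewhere. For part 2, take the transpose. In both cases the determinant is $\sum_j\pm x^{\sigma_{j-1}}w_j$, which reaches every monomial in the stated range. ∎

Let $\mathcal U$ be the variety over $\mathbb F$ of unimodular matrices with column degrees at most $\vec c$. Write its points as $\left[\begin{smallmatrix}\mathbf B\\ \mathbf w\end{smallmatrix}\right]$, with $\mathbf w$ the last row. Let $\mathcal U^\circ$ be the open subset on which the map of Lemma 2.1(1), for $k=n$ and $\mathbf G=\mathbf B$, is onto.

For such a $\mathbf B$, the rows $\mathbf w$ giving a constant determinant form a space of dimension $(\sigma_n+n)-\sigma_n=n$. Thus $\mathcal U^\circ$ is a nonempty open subset of a vector bundle of rank $n$ over an open subset of the space of all $\mathbf B$. It is therefore irreducible, and
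$$\dim\mathcal U^\circ=n^2+(n-1)\sigma_n.\tag{2}$$

**Definition 2.2.** A *generic unimodular matrix* for $\vec c$ is a generic point of $\mathcal U^\circ$. Equivalently, it is a point of $\mathcal U$ whose top rows $\mathbf B$ are generic and whose coefficients have transcendence degree (2).

To construct one, take a generic $\mathbf B$ with rows $\mathbf b_i$. Use Lemma 2.1 to find a row $\mathbf w$, over the field generated by the coefficients of $\mathbf B$, that completes $\mathbf B$ with determinant $1$. Then take as last row $z_1\mathbf b_1+\dots+z_{n-1}\mathbf b_{n-1}+z_n\mathbf w$, where the $z_i$ are further independent transcendentals. Such matrices exist over every field of infinite transcendence degree.

### 2.3. Valuations

A *valuation* on a field $E\supseteq\mathbb F$ will mean a homomorphism $v$ from $E^*$ to an ordered $\mathbb Q$-vector space $\Gamma$ that vanishes on $\mathbb F^*$ and satisfies $v(a+b)\ge\min(v(a),v(b))$. Equality holds when $v(a)\ne v(b)$. We use three standard facts [4, Chapters 2 and 3].

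- **(V1)** A valuation extends to any extension field, after enlarging $\Gamma$.
- **(V2)** The $\mathbb Q$-span of $v(E^*)$ has dimension at most the transcendence degree of $E$ over $\mathbb F$.
- **(V3)** If $z$ is transcendental over $E$, then $v$ extends to $E(z)$ with $v(z)$ smaller than every element of $\Gamma$. In particular $v(z)\notin\Gamma$.

## 3. Reduction with few elementary operations

The *pivot* of a nonzero column is its topmost nonzero entry. We bring the columns into echelon form one at a time, following the elimination order of Kannan and Bachem [9].

> **Algorithm 1.** Triangularize$(\mathbf A)$
>
> **Input:** a nonsingular $\mathbf A=[a_{ij}]$ with columns $\mathbf a_1,\dots,\mathbf a_n$.
>
> **Output:** a lower triangular form of $\mathbf A$.
>
> 1. For $k=1,\dots,n$, while $\mathbf a_k$ and some $\mathbf a_j$ with $j<k$ have their pivots in the same row $i$:
>    - (a) replace $\mathbf a_k$ by $\mathbf a_k-(a_{ik}\operatorname{quo}a_{ij})\,\mathbf a_j$;
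>    - (b) if now $a_{ik}\ne0$, swap $\mathbf a_j$ and $\mathbf a_k$.
> 2. Permute the columns so that the pivots lie on the diagonal.

**Example 3.1.** Over $\mathbb Q$, the algorithm performs the reduction
$$\begin{bmatrix}x&x+1&x\\1&x&x\\0&1&0\end{bmatrix}\longrightarrow\begin{bmatrix}1&0&0\\x-1&1&0\\1&-x&x^2-x\end{bmatrix}$$
with the quotients $1,\ x,\ x,\ 1,\ -x,\ x-1$. Here $g=3$, and there are $g+\binom32=6$ operations. ⋄

**Proposition 3.2.** *If $\operatorname{cdeg}(\mathbf A)\le\vec c$, then Algorithm 1 triangularizes $\mathbf A$ with at most $g+\binom n2$ elementary operations.*

*Proof.* After round $k$, the first $k$ columns have their pivots in distinct rows. The product of these pivots is, up to sign, the minor on those rows and columns. So far only the first $k$ columns have been transformed, by a matrix of determinant $\pm1$. Hence the product is, up to sign, a minor of the first $k$ columns of the input. In particular the pivot in column $k$ then has degree at most $\sigma_k$.

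An operation followed by a swap lowers the degree of the pivot in column $j$ and leaves it in the same row. For each $j<n$ this happens at most $\sigma_j$ times, giving at most $g$ operations in all. An operation not followed by a swap moves the pivot of column $k$ below that of column $j$. This happens at most once for each pair $j<k$. ∎

To pass from a triangular form to the Hermite form, make the diagonal monic. Then, for $i=2,\dots,n$ in turn, use column $i$ to reduce the $i-1$ entries to the left of the diagonal in row $i$. This takes at most $\binom n2$ operations and proves Theorem 1.1(1).

**Remark 3.3.** The costs in [11] are also expressed through the generic determinant bound $D(\mathbf A)=\max_\pi\sum_i\max(0,\deg a_{i,\pi(i)})$, where $\pi$ runs over all permutations. Every minor has degree at most $D(\mathbf A)$, so the same proof gives the Hermite form in at most $(n-1)(D(\mathbf A)+n)$ operations. Over the fields of Theorem 1.1(2), the case of uniform degrees shows that this is within a factor of two of the worst case for given $n$ and a given bound on $D(\mathbf A)$. ⋄

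## 4. An invariant of unimodular matrices

In this section $v$ is a valuation on $\mathbb K$ with values in $\Gamma$. Exterior products are taken over $\mathbb Q$, and sums over roots count multiplicities.

### 4.1. A pairing of polynomials

A polynomial is *admissible* if it vanishes neither at $0$ nor at $1$. For $\alpha\ne0,1$ put $\xi(\alpha)=v(1-\alpha)-v(\alpha)$. Every admissible $f$ satisfies
$$v(f(1))-v(f(0))=\sum_{f(\alpha)=0}\xi(\alpha).\tag{3}$$
For coprime admissible $f$ and $h$, define two elements of $\Lambda^2\Gamma$ by
$$\langle f,h\rangle=\sum_{f(\alpha)=0}\xi(\alpha)\wedge v(h(\alpha)),$$
$$[f,h]=v(f(1))\wedge v(h(1))-v(f(0))\wedge v(h(0)).$$
Neither changes when $f$ or $h$ changes sign. They are related by a form of Weil reciprocity.

**Lemma 4.1.** $\langle f,h\rangle-\langle h,f\rangle=[f,h]$.

*Proof.* Both sides turn products into sums in each argument. If $f$ or $h$ is constant, the identity follows from (3). It remains to treat $f=x-\alpha$ and $h=x-\beta$ with $\alpha\ne\beta$. The left side is then $(\xi(\alpha)-\xi(\beta))\wedge r$, where $r=v(\alpha-\beta)$.

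For $t\in\{0,1\}$ put $p=v(t-\alpha)$ and $q=v(t-\beta)$. Two of $p,q,r$ are equal, and in each of the three cases $(p-q)\wedge r=p\wedge q$. Subtract this identity for $t=0$ from the one for $t=1$. ∎

### 4.2. The effect of elementary operations

For $J\subseteq\{1,\dots,n\}$, let $\Delta_J$ be the minor of a matrix on the first $|J|$ rows and the columns $J$. We abbreviate
$$\Delta_0=1,\qquad\Delta_k=\Delta_{\{1,\dots,k\}},\qquad\Delta_k'=\Delta_{\{1,\dots,k-1,k+1\}}.$$
For $a<b<c$ outside a set $I$, these minors satisfy the three-term Plücker relation
$$\Delta_{I\cup\{b\}}\Delta_{I\cup\{a,c\}}=\Delta_{I\cup\{a\}}\Delta_{I\cup\{b,c\}}+\Delta_{I\cup\{c\}}\Delta_{I\cup\{a,b\}}.\tag{4}$$

A unimodular matrix is in *general position* if its minors $\Delta_J$ with $0<|J|<n$ are admissible and pairwise coprime. For such a matrix we define
$$\Phi(\mathbf V)=\sum_{k=1}^{n-1}\Big(\langle\Delta_k,\Delta_k'\rangle-\langle\Delta_k,\Delta_{k-1}\rangle\Big)\in\Lambda^2\Gamma.\tag{5}$$

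**Lemma 4.2.** *Given finitely many unimodular matrices $\mathbf V_j$, there is $C\in\mathrm{GL}_n(\mathbb F)$ such that every $C\mathbf V_j$ is in general position.*

*Proof.* As polynomials in $n^2$ variables, two different minors $\Delta_J$ and $\Delta_{J'}$ are irreducible and not proportional. Their common zero set $Y\subset\mathrm{GL}_n(\mathbb K)$ thus has dimension at most $n^2-2$. If these minors of $C\mathbf V_j$ have a common root $\alpha$, then $C\in Y\,\mathbf V_j(\alpha)^{-1}$. As $\alpha$ varies, such $C$ fill a set of dimension at most $n^2-1$.

The vanishing of a minor at $0$ or at $1$ is also a proper closed condition on $C$. Since $\mathbb F$ is infinite, $\mathrm{GL}_n(\mathbb F)$ is Zariski dense in $\mathrm{GL}_n(\mathbb K)$, and some $C$ avoids all these sets. ∎

**Proposition 4.3.** *Let $\mathbf V$ be written as in (1), with multipliers $a_1,\dots,a_N$. For $t\in\{0,1\}$, let $K_t$ be the field generated over $\mathbb F$ by the entries of $M$ and by $a_1(t),\dots,a_N(t)$. There is $C\in\mathrm{GL}_n(\mathbb F)$ such that $C\mathbf V$ is in general position and, for every valuation $v$ on $\mathbb K$,*
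$$\Phi(C\mathbf V)\in\Lambda^2W_0+\Lambda^2W_1,$$
*where $W_t$ is the $\mathbb Q$-span of $v(K_t^*)$.*

*Proof.* Each elementary operation can be carried out by swaps of adjacent columns together with one addition of $a_i$ times column $1$ to column $2$. This gives a sequence of unimodular matrices from $M$ to $\mathbf V$. Multiply all of them on the left by a matrix $C$ from Lemma 4.2, which does not depend on $v$.

Every matrix in the new sequence takes its value at $x=t$ in $K_t^{n\times n}$. Hence $[f,h]\in\Lambda^2W_0+\Lambda^2W_1$ for any two of its minors $f=\Delta_J$ and $h=\Delta_{J'}$. Also $\Phi(CM)=0$, because constants have no roots. It suffices to show that each step changes $\Phi$ by a sum of such brackets.

Adding a multiple of column $1$ to column $2$ changes only one of the minors in (5). It adds a multiple of $\Delta_1$ to $\Delta_1'$, and so leaves $\Phi$ unchanged.

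Now swap columns $k$ and $k+1$. Put $f=\Delta_k$ and $h=\Delta_k'$, and mark the new minors with a tilde. The swap exchanges $f$ and $h$. Up to sign, the only other minors in (5) that change are $\Delta'_{k-1}$ and $\Delta'_{k+1}$. We examine the three terms affected.

*Term $k-1$, present if $k\ge2$.* Relation (4) with $I=\{1,\dots,k-2\}$ and $(a,b,c)=(k-1,k,k+1)$ gives
$$h\,\Delta'_{k-1}\equiv f\,\widetilde\Delta'_{k-1}\pmod{\Delta_{k-1}}.$$
The term therefore increases by $\langle\Delta_{k-1},h\rangle-\langle\Delta_{k-1},f\rangle$. This expression is zero when $k=1$.

*Term $k$.* It increases by $\langle h,f\rangle-\langle h,\Delta_{k-1}\rangle-\langle f,h\rangle+\langle f,\Delta_{k-1}\rangle$.

*Term $k+1$, present if $k\le n-2$.* Relation (4) with $I=\{1,\dots,k-1\}$ and $(a,b,c)=(k,k+1,k+2)$ gives
$$h\,\Delta'_{k+1}\equiv f\,\widetilde\Delta'_{k+1}\pmod{\Delta_{k+1}}.$$
Thus $\Delta'_{k+1}/f$ and $\widetilde\Delta'_{k+1}/h$ agree at the roots of $\Delta_{k+1}$, and the term is unchanged.

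By Lemma 4.1, the total change is $[\Delta_{k-1},h]+[h,f]+[f,\Delta_{k-1}]$. ∎

## 5. The length of a generic unimodular matrix

By (V2), the spaces $W_t$ in Proposition 4.3 have dimension at most $N+n$, whatever the degrees of the multipliers. We now choose a valuation that forces them to be large.

### 5.1. A valuation and a dimension bound

Suppose that the roots of $\Delta_1\cdots\Delta_{n-1}$ are simple. For a root $\alpha$ of $\Delta_k$ put
$$y_\alpha=\Delta_k'(\alpha)/\Delta_{k-1}(\alpha),\qquad\eta(\alpha)=v(y_\alpha).$$
Then (5) reads $\Phi(\mathbf V)=\sum_\alpha\xi(\alpha)\wedge\eta(\alpha)$.

We also need $n^2$ minors $\mu_{ij}$. With $k=\min(i,j)$, let $\mu_{ij}$ be the minor on rows $1,\dots,k-1,i$ and columns $1,\dots,k-1,j$. In particular $\mu_{kk}=\Delta_k$ and $\mu_{k,k+1}=\Delta_k'$. The following lemma is proved in Section 5.3.

**Lemma 5.1.** *Let $\mathbf V$ be generic unimodular. Then $\Delta_1\cdots\Delta_{n-1}$ has exactly $g$ roots, all simple, the $y_\alpha$ are nonzero, and the $\mu_{ij}$ are admissible. Moreover there is a valuation on $\mathbb K$ such that*

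1. *the $2g+n^2$ values $\xi(\alpha)$, $\eta(\alpha)$, $v(\mu_{ij}(0))$ are linearly independent;*
2. *each difference $v(\mu_{ij}(1))-v(\mu_{ij}(0))$ lies in the span of the $\xi(\alpha)$.*

The next lemma turns these properties into a dimension bound. Its main point is that the $r$ additional vectors are counted twice.

**Lemma 5.2.** *Let $W_0,W_1$ be finite-dimensional subspaces of a $\mathbb Q$-vector space, and suppose that*
$$\phi=\sum_{i=1}^g\xi_i\wedge\eta_i\in\Lambda^2W_0+\Lambda^2W_1.$$
*Let $S$ be the span of the $\xi_i$ and $\eta_i$. Let $p_1,\dots,p_r\in W_0$ and $q_1,\dots,q_r\in W_1$ satisfy $p_j-q_j\in S$. If the $2g+r$ vectors $\xi_i,\eta_i,p_j$ are linearly independent, then*
$$\dim W_0+\dim W_1\ge2g+2r.$$

*Proof.* Write $\phi=\phi_0+\phi_1$ with $\phi_t\in\Lambda^2W_t$. A linear form $z$ acts by contraction, $\iota_z(a\wedge b)=z(a)b-z(b)a$. The vectors $\iota_z\phi$ fill $S$, and $\iota_z\phi=0$ exactly when $z$ vanishes on $S$. Since $\iota_z\phi_t\in W_t$, the space $W=W_0+W_1$ contains $S$. Hence $\dim W\ge2g+r$, and it remains to show that $X=W_0\cap W_1$ has dimension at least $r$.

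Choose linear forms $z_1,\dots,z_r$ on $W$ that vanish on $S$ and satisfy $z_i(p_j)=\delta_{ij}$. Let $Z$ be their span. For $z\in Z$ we have $\iota_z\phi_0=-\iota_z\phi_1\in X$, so there is a linear map
$$Z\to X\oplus X^*,\qquad z\mapsto(\iota_z\phi_0,\ z|_X).$$

This map is injective. Indeed, let $z$ be in its kernel. As $z$ vanishes on $X$, there is a form $z'$ on $W$ equal to $z$ on $W_0$ and to $0$ on $W_1$. Then $\iota_{z'}\phi=\iota_z\phi_0=0$, so $z'$ vanishes on $S$. It follows that $z(p_j)=z'(p_j)=z'(q_j)=0$ for all $j$, and so $z=0$.

The quadratic form $(u,z)\mapsto z(u)$ on $X\oplus X^*$ is nondegenerate. It vanishes on the image of $Z$, because $\phi_0$ is alternating. That image therefore has dimension at most $\frac12\dim(X\oplus X^*)=\dim X$. ∎

### 5.2. The lower bound

**Proposition 5.3.** *A generic unimodular matrix $\mathbf V$ has length exactly $g+n(n-1)$.*

*Proof.* The Hermite form of $\mathbf V$ is the identity, so the upper bound follows from Section 3.

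Take any factorization (1), and let $C$ be given by Proposition 4.3. The connected group $\mathrm{GL}_n$ acts on $\mathcal U$ by left multiplication, and so preserves each irreducible component. The closure of $\mathcal U^\circ$ is such a component. Since $C$ has entries in $\mathbb F$, the matrix $C\mathbf V$ is again generic unimodular.

Choose the valuation of Lemma 5.1 for $C\mathbf V$. The values $\mu_{ij}(t)$ of the minors of $C\mathbf V$ lie in $K_t$. Lemma 5.2 thus applies to $\phi=\Phi(C\mathbf V)$ with $r=n^2$, taking the $v(\mu_{ij}(0))$ as the vectors $p$ and the $v(\mu_{ij}(1))$ as the vectors $q$. Together with (V2) it gives
$$2(N+n)\ge\dim W_0+\dim W_1\ge2g+2n^2.\qquad∎$$

Suppose that $N$ row and column operations take $\mathbf V$ to a matrix $\mathbf T$. Then $\ell(\mathbf V)\le N+\ell(\mathbf T)$. If $\mathbf T$ is the identity, this gives $N\ge g+2\binom n2$. If $\mathbf T$ is triangular, it gives $N\ge g+\binom n2$. This proves Theorem 1.1(2).

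**Corollary 5.4.** *A generic $n\times n$ matrix $\mathbf A$ with column degrees $\vec c$ needs exactly $g+\binom n2$ column operations to become lower triangular. It needs between $g+(n-1)^2$ and $g+n(n-1)$ column operations to reach its Hermite form.*

*Proof.* The upper bounds are those of Section 3. Let $\mathbf B$ consist of the top $n-1$ rows of $\mathbf A$, and complete it to a generic unimodular $\mathbf V$ over an extension field. Being lower triangular is a condition on the top $n-1$ rows only. Column operations that triangularize $\mathbf A$ thus triangularize $\mathbf V$, which gives the first claim.

The maximal minors of $\mathbf B$ are coprime, so the Hermite form $\mathbf H$ of $\mathbf A$ has top rows $[\mathbf I_{n-1}\ \ \mathbf 0]$. Hence $\mathbf U^{-1}=\mathbf H^{-1}\mathbf A$ has top rows $\mathbf B$. The unimodular matrix $\mathbf V\mathbf U$ then differs from the identity only in its last row, and has length at most $n-1$. So $\ell(\mathbf U)\ge\ell(\mathbf V)-(n-1)$. ∎

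### 5.3. Proof of Lemma 5.1

*Independence of the minors.* Adjoin the coefficients of the top $n-1$ rows of $\mathbf V$ to $\mathbb F$ in stages. For $k=1,\dots,n-1$, first adjoin those of the first $k$ entries of row $k$, and then those of the first $k$ entries of column $k+1$.

At the first of these stages, the $\sigma_k+1$ coefficients of $\Delta_k$ are linear forms in the new variables over the field generated so far. They are linearly independent by Lemma 2.1(1). At the second stage the same holds for the $\sigma_{k-1}+c_{k+1}+1$ coefficients of $\Delta_k'$, by Lemma 2.1(2). Finally, the constant $\Delta_n=\det\mathbf V$ is transcendental over the field of the top rows. All coefficients of
$$\Delta_1,\ \Delta_1',\ \dots,\ \Delta_{n-1},\ \Delta_{n-1}',\ \Delta_n$$
are therefore algebraically independent over $\mathbb F$.

In particular there are $g$ roots $\alpha$, and together with $\Delta_1(0),\dots,\Delta_n(0)$ they are algebraically independent. Since $\deg\Delta_k'\ge\sigma_k$, the values of $\Delta_k'$ at the $\sigma_k$ distinct roots of $\Delta_k$ are independent linear forms in its coefficients. It follows that the $2g+n$ elements
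$$(1-\alpha)/\alpha,\qquad y_\alpha,\qquad\Delta_1(0),\dots,\Delta_n(0)$$
are algebraically independent. Give them linearly independent values by (V3), and extend the valuation to $\mathbb K$ by (V1).

*The remaining $n(n-1)$ values.* Let $L=[\lambda_{ij}]$ be lower triangular and $R=[\rho_{ij}]$ upper triangular. Both have unit diagonal and new indeterminates in the other positions of the triangle. Extend $v$ to $\mathbb K(L,R)$ by applying (V3) to one indeterminate at a time. The order is as follows: for $k=n-1$ down to $1$, adjoin all $\rho_{kj}$ and $\lambda_{jk}$ with $j>k$.

For $j\ge k$, the minors of $\mathbf V^\sharp=L\mathbf VR$ are
$$\mu^\sharp_{kj}=\sum_{l=k}^j\rho_{lj}\,\mu_{kl},\qquad\mu^\sharp_{jk}=\sum_{l=k}^j\lambda_{jl}\,\mu_{lk}.$$
Thus $\Delta_k^\sharp=\Delta_k$ and $(\Delta_k')^\sharp\equiv\Delta_k'\pmod{\Delta_k}$, so $\mathbf V^\sharp$ has the same roots $\alpha$ and the same $y_\alpha$ as $\mathbf V$.

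Let $j>k$ and evaluate at $t\in\{0,1\}$. In each sum, the terms with $l>k$ lie in the field obtained before $\rho_{kj}$ and $\lambda_{jk}$ were adjoined. The term $l=k$ therefore has strictly the smallest value, and
$$v(\mu^\sharp_{kj}(t))=v(\rho_{kj})+v(\Delta_k(t)),\qquad v(\mu^\sharp_{jk}(t))=v(\lambda_{jk})+v(\Delta_k(t)).$$
In particular these minors are admissible. The values of the indeterminates are linearly independent modulo the span of $v(\mathbb K^*)$, which gives property 1 for $\mathbf V^\sharp$. Property 2 follows from (3) applied to $\Delta_k$.

*Return to $\mathbf V$.* Since $\vec c$ is nondecreasing, $\mathbf V^\sharp$ is a point of $\mathcal U$. It specializes to $\mathbf V$ at $L=R=\mathbf I$. Hence it lies in the open set $\mathcal U^\circ$ and is a generic point of it. There is thus an $\mathbb F$-isomorphism between the fields of coefficients that sends $\mathbf V$ to $\mathbf V^\sharp$. Extend it to the splitting fields of $\Delta_1\cdots\Delta_{n-1}$, which contain all the elements named in the lemma. Pulling $v$ back along this isomorphism and extending to $\mathbb K$ by (V1) gives the required valuation for $\mathbf V$. ∎

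## 6. Other fields, extra dimensions and triangular factors

### 6.1. Multipliers of bounded degree

*Proof of Theorem 1.2.* Fix $n$, $\vec c$ and $e$, and allow only multipliers of degree at most $e$. Consider the statement that every unimodular matrix with column degrees at most $\vec c$ can be triangularized in fewer than $g+\binom n2$ operations or reduced to the identity in fewer than $g+2\binom n2$. It involves a bounded number of coefficients, so it is a first-order sentence about the field.

If it held in fields of arbitrarily large cardinality, then by the compactness theorem it would hold in an uncountable field. Such a field has infinite transcendence degree, contrary to Theorem 1.1(2). ∎

For example, suppose that $n\ge3$ and that $\binom n2(d+2)$ exceeds Nica's bound. Then for matrices of degree at most $d$, the multipliers in factorizations meeting that bound cannot have degrees bounded independently of the finite field.

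### 6.2. Extra dimensions

Partial linearization, as used in [11, Sections 5 and 6], lowers degrees by passing to a larger matrix that is equivalent to $\operatorname{Diag}(\mathbf I_m,\mathbf A)$. Theorem 1.3(1) says that for a generic unimodular matrix no such enlargement saves a single operation, when the operations that build the larger matrix are counted.

*Proof of Theorem 1.3(1).* Only the lower bound for $m\ge1$ needs proof. Over an extension field, take constant matrices $C$ of size $m\times m$ and $Z$ of size $n\times m$, and an $m\times n$ matrix $\mathbf Y$ with column degrees $\vec c$. Let all their coefficients be new indeterminates, and put
$$\widehat{\mathbf V}=\begin{bmatrix}C&\mathbf Y\\ZC&Z\mathbf Y+\mathbf V\end{bmatrix}=\begin{bmatrix}\mathbf I&\mathbf 0\\Z&\mathbf I\end{bmatrix}\begin{bmatrix}\mathbf I&\mathbf 0\\\mathbf 0&\mathbf V\end{bmatrix}\begin{bmatrix}\mathbf I&\mathbf Y\\\mathbf 0&\mathbf I\end{bmatrix}\begin{bmatrix}C&\mathbf 0\\\mathbf 0&\mathbf I\end{bmatrix}.$$
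This matrix is unimodular with column degrees at most $(0,\dots,0,\vec c\,)$, a tuple with the same value of $g$.

Its top $m+n-1$ rows determine $C$, $\mathbf Y$ and the top $n-1$ rows of $Z$ and $\mathbf V$. These have the same total number of coefficients, so those rows are generic. The whole matrix determines $C,\mathbf Y,Z,\mathbf V$, so its coefficients have transcendence degree $(m+n)^2+(m+n-1)\sigma_n$. By (2), $\widehat{\mathbf V}$ is generic unimodular.

The four factors have lengths at most $mn$, $\ell(\operatorname{Diag}(\mathbf I_m,\mathbf V))$, $mn$ and $m(m-1)$. Proposition 5.3 now gives
$$\ell(\operatorname{Diag}(\mathbf I_m,\mathbf V))\ge g+(m+n)(m+n-1)-2mn-m(m-1)=g+n(n-1).\qquad∎$$

### 6.3. Triangular factors of degree one

*Proof of Theorem 1.3(2).* Every polynomial factor of $\mathbf V$ is unimodular, and a triangular one has length at most $\binom n2$. Since $\ell(\mathbf V)=\binom n2(d+2)$, at least $d+2$ factors are needed. For $d=0$ the LU decomposition attains this, so let $d\ge1$. We use the correspondence between factors and submodules that underlies the classical theory of matrix polynomials [7].

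Consider tuples $(\mathbf T_0,\dots,\mathbf T_{d+1})$ in which $\mathbf T_j$ is lower triangular for even $j$ and upper triangular for odd $j$. We require $\mathbf T_0$ and $\mathbf T_{d+1}$ to be constant and the others to have degree at most one. We also require $\mathbf T_0$ to be invertible and all the others to have unit diagonal. These tuples form an irreducible variety $\mathcal T$ of dimension $n+\binom n2(2d+2)=\dim\mathcal U^\circ$.

Write $\mathbf P=\mathbf T_0\cdots\mathbf T_{d+1}$. Let $\mathcal T^\circ$ be the open subset where the last column of $\mathbf P^{-1}$ has the largest possible degree, $(n-1)d$. It is nonempty. Indeed, take $\mathbf T_0=\mathbf T_{d+1}=\mathbf I$, and let the other factors be bidiagonal with off-diagonal entries $-x$. The coefficient of $x^{n-1}$ in $\mathbf T_j^{-1}$ is the matrix unit at position $(1,n)$ for odd $j$ and at $(n,1)$ for even $j$. The product of these for $j=d,\dots,1$ has a nonzero last column.

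*The product maps $\mathcal T^\circ$ into $\mathcal U^\circ$.* The top $n-1$ rows $\mathbf B$ of $\mathbf P$ have a maximal minor of degree $(n-1)d$, so the coefficient of $x^d$ in $\mathbf B$ has rank $n-1$. If $\det\left[\begin{smallmatrix}\mathbf B\\\mathbf w\end{smallmatrix}\right]=0$, then $\mathbf w=\mathbf u\mathbf B$ for a polynomial row $\mathbf u$, because $\mathbf P$ is unimodular. If also $\deg\mathbf w\le d$, then $\mathbf u$ is constant. The map of Lemma 2.1(1) thus has rank $n(d+1)-(n-1)=nd+1$, and is onto.

*The product is injective on $\mathcal T^\circ$.* Let $\mathcal O=\mathbb K[[x^{-1}]]$. The matrix $x^{-d}\mathbf P$ has entries in $\mathcal O$, and one of its minors of order $n-1$ is a unit. So $\mathcal O^n/x^{-d}\mathbf P\mathcal O^n$ is cyclic, and has at most one submodule of each colength. For $0\le j\le d$ put $\mathbf P_j=\mathbf T_0\cdots\mathbf T_j$. The module $x^{-j}\mathbf P_j\mathcal O^n$ contains $x^{-d}\mathbf P\mathcal O^n$ and has colength $nj$ in $\mathcal O^n$. It is therefore determined by $\mathbf P$.

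Let $(\mathbf T_j')$ be a second tuple with the same product. Then $C_j=\mathbf P_j^{-1}\mathbf P_j'$ has entries in both $\mathcal O$ and $\mathbb K[x]$, so it is constant. With $C_{d+1}=\mathbf I$, we have $\mathbf T_j'=C_{j-1}^{-1}\mathbf T_jC_j$ for $1\le j\le d+1$.

For $1\le j\le d$ write $\mathbf T_j=\mathbf T_j(0)(\mathbf I-xN_j)$ with $N_j$ strictly triangular, and define $N_j'$ in the same way. Then $N_j'=C_j^{-1}N_jC_j$. Since $\deg\mathbf P^{-1}=(n-1)d$, each $\mathbf T_j^{-1}$ has degree $n-1$, so $N_j^{n-1}\ne0$. The kernels of the powers of $N_j$, and those of $N_j'$, therefore form the same coordinate flag. Hence $C_j$ is triangular of the same kind as $\mathbf T_j$. This also holds for $C_0=\mathbf T_0^{-1}\mathbf T_0'$.

If $C_{j+1}=\mathbf I$, then $C_j=\mathbf T_{j+1}(\mathbf T'_{j+1})^{-1}$ is also triangular of the opposite kind with unit diagonal, so $C_j=\mathbf I$. By descending induction the two tuples are equal.

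The image of $\mathcal T^\circ$ thus has dimension $\dim\mathcal U^\circ$. It contains a dense open subset defined over $\mathbb F$, and hence contains $\mathbf V$. ∎

In particular, for these matrices an optimal reduction can be carried out with multipliers of degree at most one.

## 7. Conclusion

We have shown that over a field of infinite transcendence degree, Euclidean elimination in the Kannan–Bachem order is exactly optimal in the worst case. This holds for triangular and Hermite forms and for all column degrees. The bounds count elementary operations, and do not restrict algorithms such as those of [11] that reach $\mathbf H$ by other means.

Three questions remain. For the Hermite form of a generic matrix, Corollary 5.4 leaves a gap of $n-1$ operations. It would also be interesting to have an exact formula when each entry has its own degree bound. Finally, over $\mathbb Q$ our lower bound needs a bound on the degrees of the multipliers, so it does not decide whether $\mathrm{SL}_3(\mathbb Q[x])$ has bounded word length.
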